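\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\O{\mathcal{O}}
\def\dom{\operatorname{dom}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\obs{\|\rho\|_{L^2((0,T)\times\omega)}}

\begin{document}
\title{Stackelberg exact controllability of nonlocal heat equations: the optimal order of decay of the kernel, and the critical constant in dimension one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a hierarchic control problem for a linear heat equation with a time-dependent integral kernel. A distributed leader has to reach a prescribed trajectory at time $T$, and a distributed follower minimizes a quadratic cost. Assume that the leader's region meets the follower's observation region. We prove that the leader succeeds, for every positive value of the follower's cost parameter, if the kernel and the gap between the follower's target and the trajectory decay like $e^{-\gamma/(T-t)}$ with $\gamma$ large enough. Conversely, let $L$ be the largest distance to the leader's region. For $0<\gamma<L^2/4$, some bounded kernel with this decay destroys controllability. In dimension one, and in a ball controlled from a collar of its boundary, every $\gamma>L^2/4$ is sufficient. This last fact comes from a theorem that holds under the geometric control condition and also covers kernels that do not tend to zero: it is enough that they converge, at an explicit exponential rate, to an element of an open dense set of square integrable kernels.
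\end{abstract}

\noindent\textbf{2020} Mathematics Subject Classification. 35K05; 49N10; 91A65; 93B05; 93B07.

\section{Introduction}

Throughout, $\Omega\subset\R^N$ is a smooth, bounded and connected open set, and $\omega$, $\O$, $\O_d$ are nonempty open subsets of $\Omega$. We fix $T>0$ and put $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\partial\Omega$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and use $\|\cdot\|$ for operator norms as well. The norm of $L^2(\Omega\times\Omega)$ is $|\cdot|_2$. The letters $C$ and $c$ stand for positive constants that may vary. Given a real kernel $K\in L^\infty(0,T;L^2(\Omega\times\Omega))$, the state equation is
\begin{equation}\label{eq}
\left\{\begin{array}{rcll}
\displaystyle y_t-\Delta y+\int_\Omega K(t,x,\theta)y(t,\theta)\,d\theta&=&f\chi_\omega+v\chi_\O&\mbox{in }Q,\\
y&=&0&\mbox{on }\Sigma,\\
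y(0,\cdot)&=&y^0&\mbox{in }\Omega.
\end{array}\right.
\end{equation}
Let $\bar y$ be the solution with $f=v=0$ and initial datum $\bar y^0$. The controls are chosen in two stages.
\begin{enumerate}
\item Given the leader $f$, the follower selects the minimizer $\hat v(f)\in L^2((0,T)\times\O)$ of
\[
J(f;v)=\frac12\int_0^T\!\!\int_{\O_d}|y-y_d|^2\,dx\,dt+\frac\mu2\int_0^T\!\!\int_\O|v|^2\,dx\,dt,\qquad\mu>0.
\]
\item The leader seeks $f\in L^2((0,T)\times\omega)$ such that the state produced by $(f,\hat v(f))$ satisfies
\begin{equation}\label{goal}
y(T,\cdot)=\bar y(T,\cdot).
\end{equation}
\end{enumerate}

Strategies of this kind entered the control of PDEs with Lions \cite{Lions}, whose leader had an approximate objective. Exact objectives for local parabolic equations were treated by Araruna, Fern\'andez-Cara and Santos \cite{AFS}, for large cost parameters.

With a single control and a time-independent kernel, null controllability is known for analytic kernels \cite{FLZ,LZ} and for certain one-dimensional kernels in separated variables \cite{MT}. In \cite{ELT,Olive}, the uniqueness hypothesis of \cite{FLZ} is replaced by the Fattorini--Hautus test. Some hypothesis is needed, by an example of G\'erard reported in \cite{BH}. For time-dependent kernels, Biccari and Hern\'andez-Santamar\'ia \cite{BH} proposed the decay rates $e^{-C/(t(T-t))}$ and $e^{-C/(T-t)}$, with constants taken from a Carleman weight. The survey \cite{CCEM} points out that a comparison of weights used there is false for large values of the Carleman parameter. It calls for a condition on $K$ that is intrinsic to the model.

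Problem \eqref{eq}--\eqref{goal} is due to Djomegne and Kenne \cite{DK}. Their Theorem 1.1 assumes that $\omega\cap\O_d\ne\emptyset$, that $\mu$ is large, and that $K$ is bounded and decays like $e^{-C/t^4}$ at $t=0$ and like $e^{-C/(T-t)^4}$ at $t=T$. The difference $y_d-\bar y$ must also decay like $e^{-C/(T-t)^4}$. The comparison of weights just mentioned is their Proposition 2.2; we do not use it. Our aim is to find how much decay is really required.

\subsection{Main results}

For $\gamma>0$ and a real $K_0\in L^2(\Omega\times\Omega)$, consider the condition
\begin{equation}\label{K}
|K(t)-K_0|_2\le Me^{-\gamma/(T-t)}\quad\mbox{for some $M>0$ and a.e. }t\in(0,T).
\end{equation}
It restricts $K$ only near $t=T$. We say that $(P_\gamma)$ holds if, for all $y^0,\bar y^0\in L^2(\Omega)$ and all $y_d$ for which the right-hand side below is finite, some leader achieves \eqref{goal} with
\[
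\|f\|_{L^2((0,T)\times\omega)}\le C\Big(\|y^0-\bar y^0\|+\|e^{\gamma/(T-t)}(y_d-\bar y)\|_{L^2((0,T)\times\O_d)}\Big).
\]

\begin{theorem}\label{thA}
Suppose that $\omega\cap\O_d\neq\emptyset$. There is $\gamma_0$, depending only on $\Omega$ and $\omega\cap\O_d$, such that $(P_\gamma)$ holds for all $T>0$, all $\mu>0$, all $\gamma>\gamma_0$ and all kernels satisfying \eqref{K} with $K_0=0$.
\end{theorem}

Since $|K(t)|_2^2\le|\Omega|\,\|K\|_{L^\infty}\sup_x\int_\Omega|K(t,x,\theta)|\,d\theta$, this contains \cite[Theorem 1.1]{DK}.

The second result gives an explicit rate and allows $K_0\ne0$. Let $S_*$ be the infimum of the $S>0$ for which the solutions of $w_{ss}-\Delta w=0$ with Dirichlet conditions satisfy
\begin{equation}\label{wave}
\|w(0)\|^2+\|w_s(0)\|^2_{H^{-1}(\Omega)}\le C\int_{-S}^S\int_\omega|w|^2\,dx\,ds.
\end{equation}
By \cite{BLR}, \eqref{wave} holds if $\omega$ satisfies the geometric control condition in time $2S$.

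Let $A=-\Delta$ with $\dom A=H^2(\Omega)\cap H^1_0(\Omega)$. Let $D$ and $E$ be the operators of multiplication by $\chi_{\O_d}$ and $\mu^{-1}\chi_\O$. We identify a kernel with its integral operator, so that a star denotes the transposed kernel. Spaces are complexified when needed. Let $\mathcal G$ be the set of real $K_0\in L^2(\Omega\times\Omega)$ that pass the following two stationary tests, in which $\phi,\vartheta\in\dom A$.
\begin{itemize}
\item[(H1)] If $\Re\lambda\le0$, $(A+K_0^*-\lambda)\phi=0$ and $\phi=0$ in $\O$, then $\phi=0$.
\item[(H2)] If $\Re\lambda\ge0$, $(A+K_0^*-\lambda)\phi=D\vartheta$, $(A+K_0+\lambda)\vartheta=-E\phi$ and $\phi=0$ in $\omega$, then $\phi=\vartheta=0$.
\end{itemize}

\begin{theorem}\label{thB}
Suppose that $S_*<\infty$, and let $\mu>0$.
\begin{itemize}
\item[(a)] The set $\mathcal G$ is open and dense in $L^2(\Omega\times\Omega)$. It contains $0$ if $\omega\cap\O_d\ne\emptyset$.
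\item[(b)] If $T>0$ and $K$ satisfies \eqref{K} with $K_0\in\mathcal G$ and $\gamma>S_*^2/4$, then $(P_\gamma)$ holds.
\end{itemize}
\end{theorem}

The third result is a converse, valid in every geometry. Let $d(x)$ be the geodesic distance in $\Omega$ from $x$ to $\omega$, and let $L=\sup_\Omega d$.

\begin{theorem}\label{thC}
Let $T>0$, $\mu>0$ and $0<\gamma<L^2/4$. There exist a kernel with $|K(t,x,\theta)|\le Me^{-\gamma/(T-t)}$ and a nonzero $\rho^0\in L^2(\Omega)$ with the following property: if $y_d=\bar y$ and $\langle y^0-\bar y^0,\rho^0\rangle\ne0$, then no leader achieves \eqref{goal}.
\end{theorem}

Thus the power of $T-t$ in Theorem \ref{thA} cannot be lowered unless $\omega$ is dense. In the two situations below, every ray longer than $2L$ meets $\omega$, so that $S_*\le L$, and the constants of Theorems \ref{thB} and \ref{thC} match.

\begin{corollary}\label{cor}
Suppose that $N=1$, or that $\Omega=\{|x|<R\}$ and $\omega=\{L<|x|<R\}$. Let $\omega\cap\O_d\ne\emptyset$, $T>0$ and $\mu>0$. If $\gamma>L^2/4$, then $(P_\gamma)$ holds for every kernel with $|K(t)|_2=O(e^{-\gamma/(T-t)})$. If $0<\gamma<L^2/4$, it fails for some such kernel, even when $y_d=\bar y$.
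\end{corollary}

\begin{remark}
We use $\O\neq\emptyset$ only for the density of $\mathcal G$. Taking $\O=\emptyset$ and $\O_d=\Omega$, we see that Theorems \ref{thA} and \ref{thC} and Corollary \ref{cor} also hold for the single-control problem of \cite{BH}. We do not decide the case $\gamma=L^2/4$, nor the critical constant in a general geometry. The boundary follower and the semilinear equations of \cite{DK} are not considered.
\end{remark}

The number $L^2/4$ is familiar from the small-time observability of the local heat equation \cite{Miller,EZ}, and the proof of Theorem \ref{thB} starts from the heat-to-wave transmutation of Ervedoza and Zuazua \cite{EZ}. For one control and $K=K_0$, one could combine transmutation with the perturbation theorem of \cite{DO}. Here the adjoint system is forward-backward and not autonomous, and compactness produces unobserved solutions that may blow up at $t=T$. The main new step is to show that they vanish (Proposition \ref{UC}).

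Section \ref{sA} sets up the duality and proves Theorem \ref{thA}. Section \ref{sB} is devoted to Theorem \ref{thB}, and Section \ref{sC} to Theorem \ref{thC}.

\section{Exact controllability without the geometric control condition}\label{sA}

Put $z=y-\bar y$, $z^0=y^0-\bar y^0$ and $z_d=y_d-\bar y$, so that \eqref{goal} reads $z(T)=0$. Solutions on a compact time interval $I$ are taken in $L^2(I;H^1_0(\Omega))\cap H^1(I;H^{-1}(\Omega))$. A solution on $[0,T)$ is a solution on each compact subinterval.

\subsection{The optimal control and the adjoint system}

The functional $J(f;\cdot)$ is continuous, coercive and strictly convex. Its Euler equation says that the unique minimizer is $\hat v(f)=-\mu^{-1}p|_\O$, where
\begin{equation}\label{opt}
z_t+Az+Kz=f\chi_\omega-Ep,\qquad-p_t+Ap+K^*p=D(z-z_d),\qquad z(0)=z^0,\quad p(T)=0.
\end{equation}
The adjoint system is
\begin{equation}\label{adj}
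-\rho_t+A\rho+K^*\rho=D\psi,\qquad\psi_t+A\psi+K\psi=-E\rho,\qquad\psi(0)=0.
\end{equation}
For each $\rho^T\in L^2(\Omega)$ it has exactly one solution with $\rho(T)=\rho^T$. Indeed, with $h=\psi|_{\O_d}$, it is the optimality system of the strictly convex problem of minimizing $\int_0^T(\langle E\rho,\rho\rangle+\|h\|_{L^2(\O_d)}^2)\,dt$ subject to $-\rho_t+A\rho+K^*\rho=h\chi_{\O_d}$ and $\rho(T)=\rho^T$. Solutions of \eqref{opt} and \eqref{adj} satisfy
\begin{align}
\frac d{dt}\big(\langle z,\rho\rangle-\langle p,\psi\rangle\big)&=\langle f\chi_\omega,\rho\rangle-\langle Dz_d,\psi\rangle,\label{dual}\\
\frac d{dt}\langle\rho,\psi\rangle&=-\|D\psi\|^2-\langle E\rho,\rho\rangle.\label{sign}
\end{align}
The sign in \eqref{sign} is what makes a large $\mu$ unnecessary.

\begin{lemma}\label{energy}
Every solution of \eqref{adj} on $[0,T)$ satisfies
\[
\|\rho(t)\|+\|\psi(t)\|\le C\|\rho(t')\|,\qquad0\le t\le t'<T,
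\]
with $C$ independent of the solution.
\end{lemma}

\begin{proof}
Let $\mathcal I=\int_0^{t'}(\|D\psi\|^2+\langle E\rho,\rho\rangle)\,dt$. The energy estimates for the two equations give
\[
\sup_{[0,t']}\|\psi\|\le C\mathcal I^{1/2},\qquad\sup_{[0,t']}\|\rho\|\le C(\|\rho(t')\|+\mathcal I^{1/2}).
\]
By \eqref{sign}, $\mathcal I=-\langle\rho(t'),\psi(t')\rangle\le C\|\rho(t')\|\mathcal I^{1/2}$, and the claim follows.
\end{proof}

\begin{lemma}\label{HUM}
Property $(P_\gamma)$ holds if all solutions of \eqref{adj} on $[0,T]$ satisfy
\begin{equation}\label{OBS}
\sup_{0\le t<T}e^{-\gamma/(T-t)}\|\rho(t)\|\le C\obs.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{OBS} and Lemma \ref{energy}, the linear form
\[
\rho|_{(0,T)\times\omega}\longmapsto\int_0^T\langle Dz_d,\psi\rangle\,dt-\langle z^0,\rho(0)\rangle
\]
is well defined on a subspace of $L^2((0,T)\times\omega)$, with norm at most $C(\|z^0\|+\|e^{\gamma/(T-t)}z_d\|_{L^2((0,T)\times\O_d)})$. Let $f$ be its Riesz representative. Integrating \eqref{dual} gives $\langle z(T),\rho^T\rangle=0$ for all $\rho^T$.
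\end{proof}

\subsection{Carleman inequalities}

Fix a nonempty open set $\omega'\Subset\omega\cap\O_d$. We use the Fursikov--Imanuvilov inequality \cite{FI} in the following form. It is \cite[Lemma 1.3]{FG}, with $\lambda$ fixed and $s$ proportional to the length of the time interval.

\begin{lemma}\label{FI}
There are a positive function $\eta\in C^2(\overline\Omega)$ and constants $s_0\ge1$ and $C$, depending only on $\Omega$ and $\omega'$, such that the following holds. Let $I=(a,a+h)$ with $h\le1$, and let $\xi(t)=s_0h/((t-a)(a+h-t))$. If $w_t\pm\Delta w=F\in L^2(I\times\Omega)$ and $w=0$ on $I\times\partial\Omega$, then
\[
\mathcal M(w):=\iint_{I\times\Omega}e^{-2\xi\eta}(\xi|\nabla w|^2+\xi^3|w|^2)\le C\iint_{I\times\Omega}e^{-2\xi\eta}|F|^2+C\iint_{I\times\omega'}e^{-2\xi\eta}\xi^3|w|^2.
\]
\end{lemma}

Set $\gamma_0=\frac{16}3s_0\max\eta$.

\begin{proposition}\label{carl}
Suppose that $\omega\cap\O_d\ne\emptyset$ and $\mu>0$. There are $h_0\in(0,1]$ and $C$ such that, if $I$ is an interval of length $h\le h_0$ with middle half $I'$, and
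\[
-\rho_t+A\rho=D\psi+F_1,\qquad\psi_t+A\psi=-E\rho+F_2\qquad\mbox{on }I,
\]
then
\[
\int_{I'}(\|\rho\|^2+\|\psi\|^2)\,dt\le Ce^{2\gamma_0/h}\int_I\big(\|\rho\|_{L^2(\omega)}^2+\|F_1\|^2+\|F_2\|^2\big)\,dt.
\]
\end{proposition}

\begin{proof}
Call $\mathcal J$ the last integral. We have $\xi\ge4s_0/h$, $|\xi'|\le\xi^2$ and $\xi^7e^{-2\xi\eta}\le C$.

\textbf{Step 1.} Apply Lemma \ref{FI} to both equations. If $h_0$ is small in terms of $\mu$, the coupling terms are absorbed, and
\begin{equation}\label{c1}
\mathcal M(\rho)+\mathcal M(\psi)\le C\mathcal J+C\iint_{I\times\omega'}e^{-2\xi\eta}\xi^3|\psi|^2.
\end{equation}

\textbf{Step 2.} We remove the last term as in \cite{dT}. Let $m=\xi^3e^{-2\xi\eta}\varphi$, where $\varphi\in C_c^\infty(\omega\cap\O_d)$ is nonnegative and equals $1$ on $\omega'$. Multiplying the first equation by $m\psi$ and using the second one, we get
\[
\iint m\psi^2=\iint\rho\big[(m_t-\Delta m)\psi-2\nabla m\cdot\nabla\psi+m(F_2-E\rho)\big]-\iint m\psi F_1.
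\]
Here $|m_t|+|\Delta m|+\xi|\nabla m|\le C\xi^5e^{-2\xi\eta}\chi_\omega$. By Young's inequality, the right-hand side is at most $\varepsilon\mathcal M(\psi)+C_\varepsilon\mathcal J$ for any $\varepsilon>0$. Hence \eqref{c1} gives $\mathcal M(\rho)+\mathcal M(\psi)\le C\mathcal J$. It remains to note that $\xi\eta\le\gamma_0/h$ on $I'$.
\end{proof}

\subsection{Observability and null controllability}

\begin{proof}[Proof of Theorem \ref{thA}]
Let $(\rho,\psi)$ solve \eqref{adj} on $[0,T]$, and let $0<h\le\min(h_0,T)$. Apply Proposition \ref{carl} on $(T-h,T)$ with $F_1=-K^*\rho$ and $F_2=-K\psi$. Using Lemma \ref{energy} on both sides, we find
\[
h\|\rho(T-h)\|^2\le Ce^{2\gamma_0/h}\Big(\obs^2+\int_0^he^{-2\gamma/\tau}\|\rho(T-\tau)\|^2\,d\tau\Big).
\]
So the bounded function $n(h)=he^{-2\gamma_0/h}\|\rho(T-h)\|^2$ satisfies
\[
n(h)\le C\obs^2+C\int_0^h\tau^{-1}e^{-2(\gamma-\gamma_0)/\tau}n(\tau)\,d\tau.
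\]
As $\gamma>\gamma_0$, Gronwall's lemma gives $n(h)\le C\obs^2$. This yields \eqref{OBS} for $t$ near $T$, and Lemma \ref{energy} yields it for the other times. Lemma \ref{HUM} completes the proof.
\end{proof}

\section{Exact controllability under the geometric control condition}\label{sB}

\subsection{The admissible limit kernels}

\begin{proof}[Proof of Theorem \ref{thB}(a)]
\textbf{Step 1. The zero kernel.} For $K_0=0$, (H1) holds because $A>0$. If $\omega\cap\O_d\ne\emptyset$, (H2) follows from Proposition \ref{carl}, applied with $F_1=F_2=0$ to the real and imaginary parts of $e^{\lambda t}(\phi,\vartheta)$.

\textbf{Step 2. Openness.} Let $K_n\notin\mathcal G$ converge to $K_0$. Passing to a subsequence, we may assume that all $K_n$ fail the same test, with numbers $\lambda_n$ and normalized vectors $\phi_n$ or $(\phi_n,\vartheta_n)$. If $(\lambda_n)$ has a bounded subsequence, the corresponding vectors are bounded in $\dom A$, and by compactness $K_0$ fails that test too.

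Recall that $\|(A-\lambda)\phi\|\ge|\lambda|\|\phi\|$ for $\Re\lambda\le0$. For (H1), this bounds $\lambda_n$. For (H2), suppose that $|\lambda_n|\to\infty$. The same inequality gives $\vartheta_n\to0$, so $\|\phi_n\|\to1$, while $\|(A-\lambda_n)\phi_n\|\le C$. Hence $\Im\lambda_n$ is bounded, $k_n=(\Re\lambda_n)^{1/2}\to\infty$, and $\|(\sqrt A-k_n)\phi_n\|\le C/k_n$. It follows that $\cos(s\sqrt A)\phi_n-\cos(sk_n)\phi_n\to0$ locally uniformly in $s$. As $\phi_n=0$ in $\omega$, this contradicts \eqref{wave}.

\textbf{Step 3. Density.} The set $\mathcal Z_n=\{(\phi,\vartheta):\|\phi\|=1,\ \|A\phi\|+\|A\vartheta\|\le n\}$ is compact in $L^2(\Omega)^2$. So, for each nonempty open $U\subset\Omega$, the set
\[
\mathcal F_n(U)=\{K_0:\ K_0^*\phi=D\vartheta\mbox{ in $U$ for some }(\phi,\vartheta)\in\mathcal Z_n\}
\]
is closed. We show that its interior is empty. Take real orthonormal bases $(e_j)$ of $L^2(\Omega)$ and $(h_j)$ of $L^2(U)$. Choose $m$ such that $\sum_{j\le m}|\langle\phi,e_j\rangle|^2\ge1/4$ on $\mathcal Z_n$. Given $K_0$ and $\varepsilon>0$, compactness provides $l$ such that the projection of $K_0^*\phi-D\vartheta$ on the span of $h_{l+1},\dots,h_{l+m}$ has norm less than $\varepsilon/2$ on $\mathcal Z_n$. Adding $\varepsilon\sum_{j\le m}\langle\cdot,e_j\rangle h_{l+j}$ to $K_0^*$ then produces a kernel outside $\mathcal F_n(U)$, at distance $\varepsilon\sqrt m$ from $K_0$.

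If (H1) fails, then $K_0\in\mathcal F_n(\O)$ for some $n$. If (H2) fails with $\phi\ne0$, then $K_0\in\mathcal F_n(\omega)$ for some $n$. If it fails with $\phi=0$, then $\vartheta$ and $K_0\vartheta$ vanish in $\O_d$, so $K_0^*\in\mathcal F_n(\O_d)$ for some $n$. By Baire's theorem, $\mathcal G$ is dense.
\end{proof}

\subsection{Decoupling of the adjoint system}\label{dec}

Let $K_0\in\mathcal G$ and $A_0=A+K_0^*$. By (H1), and by (H2) with $\phi=0$, no eigenfunction of $A_0$ (resp.\ $A_0^*$) with eigenvalue in $\{\Re\lambda\le0\}$ vanishes in $\O$ (resp.\ $\O_d$). This subsection uses nothing else, so it applies to $K_0=0$ in every geometry.

For an analytic semigroup with compact resolvent, these conditions imply that $(-A_0,E^{1/2})$ is exponentially detectable and that $(-A_0,D)$ is exponentially stabilizable \cite{BT}. By \cite[Theorem 6.2.7]{CZ}, the Riccati equation
\[
A_0^*\Pi+\Pi A_0+\Pi D\Pi=E
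\]
then has a unique bounded self-adjoint solution $\Pi\ge0$, and
\[
B:=A_0+D\Pi\quad\mbox{satisfies}\quad\|e^{-\tau B}\|\le Ce^{-c\tau}.
\]
The operator $X=\int_0^\infty e^{-\tau B}De^{-\tau B^*}d\tau$ is compact and satisfies $BX+XB^*=D$. Both $\Pi$ and $X$ are real, and the weak forms of their equations show that they preserve $\dom A$. As in the dichotomy transformation of linear-quadratic control (see \cite{TZZ}), define the isomorphism
\[
\mathcal T(\rho,\psi)=(u,r),\qquad r=\psi+\Pi\rho,\quad u=\rho-Xr.
\]
The equations for $\Pi$ and $X$ give
\begin{equation}\label{diag}
\mathcal TH\mathcal T^{-1}=\begin{pmatrix}B&0\\0&-B^*\end{pmatrix},\qquad\mbox{where }H=\begin{pmatrix}A_0&-D\\-E&-A_0^*\end{pmatrix}.
\end{equation}

With $Y=(\rho,\psi)$ and $K_1=K-K_0$, system \eqref{adj} reads $Y_t=HY+(K_1^*\rho,-K_1\psi)$. We reverse time and write $(u,r)(\tau)=\mathcal TY(T-\tau)$. Then
\begin{gather}
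\rho(T-\tau)=u(\tau)+Xr(\tau),\qquad u'+Bu=G_1,\label{u}\\
r(\tau)=e^{-(T-\tau)B^*}\Pi\rho(0)+\int_\tau^Te^{-(\sigma-\tau)B^*}G_2(\sigma)\,d\sigma,\label{r}
\end{gather}
where, by \eqref{K} and Lemma \ref{energy},
\begin{equation}\label{G}
\|G_1(\tau)\|+\|G_2(\tau)\|\le Ce^{-\gamma/\tau}\|\rho(T-\tau)\|.
\end{equation}

\subsection{Transmutation and propagation of analyticity}

For the rest of Section \ref{sB}, the hypotheses of Theorem \ref{thB}(b) are in force. Since $B-A$ is bounded, the equation $V_{ss}+BV=0$ defines a group $\mathcal U(s)$ on $\mathcal X=L^2(\Omega)\times H^{-1}(\Omega)$, with $\|\mathcal U(s)\|\le Ce^{c|s|}$. Its generator is $\mathcal A(V_0,V_1)=(V_1,-BV_0)$. The next lemma is the compactness-uniqueness argument of \cite{BLR,DO}.

\begin{lemma}\label{waveB}
For $S>S_*$, these solutions satisfy $\|(V(0),V_s(0))\|_{\mathcal X}\le C\|V\|_{L^2((-S,S)\times\omega)}$.
\end{lemma}

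\begin{proof}
By Duhamel's formula, the difference between $V$ and the free wave with the same data is bounded in $C([-S,S];H^1_0)\cap C^1([-S,S];L^2)$ by the norm of the data. As an element of $L^2((-S,S)\times\Omega)$, it therefore depends compactly on the data. By \eqref{wave}, for $S_*<S'\le S$, the observation on $(-S',S')\times\omega$ has closed range and a finite-dimensional kernel $\mathcal N(S')$.

These kernels decrease with $S'$, so $\mathcal N(S')=\mathcal N(S'')$ for some $S_*<S'<S''<S$. This space is invariant under $\mathcal U(s)$ for $|s|<S''-S'$, hence for all $s$. If it is nontrivial, it contains an eigenvector of $\mathcal A$. We then obtain $\phi\ne0$ with $B\phi=\lambda\phi$ and $\phi=0$ in $\omega$. Here $\Re\lambda>0$, and $(\phi,-\Pi\phi)$ contradicts (H2) by \eqref{diag}. Hence $\mathcal N(S)=\{0\}$.
\end{proof}

For $\tau>0$ and $\zeta=b+is\in\mathbb C$, let
\[
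g(\tau,\zeta)=(4\pi\tau)^{-1/2}e^{-\zeta^2/(4\tau)},\qquad P(\tau,\zeta)=\frac\zeta\tau\,g(\tau,\zeta).
\]
Kannai's formula \cite{Kannai}, which follows from $g_\tau=g_{\zeta\zeta}$, states that the solutions $V$ above satisfy
\begin{equation}\label{Kan}
\int_\R g(\tau,s-s')V(s)\,ds=e^{-\tau B}V(s').
\end{equation}
It also holds with $B^*$ in place of $B$.

Call $w:(0,\infty)\to L^2(\Omega)$ a \emph{free solution} if $w(\tau+\sigma)=e^{-\sigma B}w(\tau)$ for all $\tau,\sigma>0$ and $\|w(\tau)\|\le Ce^{C/\tau}$. Its \emph{transform}
\[
W(\zeta)=\int_0^\infty P(\tau,\zeta)w(\tau)\,d\tau
\]
is holomorphic where $\Re\zeta>0$ and $\Re\zeta^2$ is large.

\begin{lemma}\label{prop}
Let $S_*<S_1<S$ and $-\infty\le a<\infty$. Let $w$ be a free solution such that $\chi_\omega W$ extends holomorphically to $\{\Re\zeta>a,\ |\Im\zeta|<S\}$. Then $W$ extends holomorphically to $\{\Re\zeta>a\}$, where $W''=BW$. For $b>a$, $s\in\R$ and $\tau>0$,
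\begin{gather}
\|W(b+is)\|\le Ce^{c|s|}\sup_{|s'|\le S_1}\|\chi_\omega W(b+is')\|,\label{Wb}\\
w(\tau)=(4\pi\tau)^{-1/2}\int_\R e^{(b+is)^2/(4\tau)}W(b+is)\,ds,\label{inv}
\end{gather}
with $C$ and $c$ independent of $w$ and $b$. In particular,
\begin{equation}\label{growth}
\|w(\tau)\|\le Ce^{b^2/(4\tau)}\sup_{|s'|\le S_1}\|\chi_\omega W(b+is')\|,\qquad0<\tau\le T.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1. Continuation.} Since $P_{\zeta\zeta}=P_\tau$, an integration by parts gives $W''=BW$ for large real $\zeta$. Thus $\mathbf W=(W,iW')$ satisfies $i\mathbf W'=\mathcal A\mathbf W$ there. Let $(a',\infty)\subset(a,\infty)$ be the largest half-line to which $\mathbf W$ extends as a real-analytic $\mathcal X$-valued function. The equation persists on it, as one sees by applying a resolvent of $\mathcal A$. Therefore
\[
\mathbf W(b+is):=\mathcal U(s)\mathbf W(b)
\]
satisfies the Cauchy--Riemann equation and extends $\mathbf W$ to $\{\Re\zeta>a'\}$. Lemma \ref{waveB}, applied to the datum $\mathbf W^{(n)}(b)$, gives
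\[
\|\mathbf W^{(n)}(b)\|_{\mathcal X}\le C\sup_{|s'|\le S_1}\|\chi_\omega W^{(n)}(b+is')\|,\qquad b>a',\quad n\ge0.
\]
Suppose that $a'>a$. Cauchy's inequalities for the given extension of $\chi_\omega W$ bound the right-hand side by $Cn!\,\delta^{-n}$, for some $\delta>0$ and all $b\in(a',a'+1)$. The Taylor series of $\mathbf W$ then continues it beyond $a'$, a contradiction. So $a'=a$, and the case $n=0$ gives \eqref{Wb}.

\textbf{Step 2. Inversion.} By Cauchy's theorem, the right-hand side $\tilde w(\tau)$ of \eqref{inv} does not depend on $b$. Let $W_\varepsilon$ be the transform of $w(\cdot+\varepsilon)$. It is holomorphic for $|\arg\zeta|<\pi/4$, and $\mathcal U$ extends it to $\Re\zeta>0$ as in Step 1. For large $\Re\zeta$ it equals $e^{-\varepsilon B}W$.

As $b\to0^+$, the probability density $P(\cdot,b)$ concentrates at $0$, so $W_\varepsilon(b)\to w(\varepsilon)$. Moreover $W_\varepsilon''(b)=\int_0^\infty P(\tau,b)Bw(\tau+\varepsilon)\,d\tau$ stays bounded, so $W_\varepsilon'(b)$ has a limit. We may thus let $b\to0^+$ in the integral \eqref{inv} written for $W_\varepsilon$. By \eqref{Kan}, this gives $e^{-\varepsilon B}\tilde w(\tau)=e^{-\tau B}w(\varepsilon)=w(\tau+\varepsilon)$. Now let $\varepsilon\to0$.
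\end{proof}

If $w(\tau)=e^{-\tau B}w_0$ with $w_0\in L^2(\Omega)$, then $W$ is holomorphic for $|\arg\zeta|<\pi/4$. Given $S>S_*$, choose $S_*<S_1<S_2<S$. Apply the lemma with $S_2$ in place of $S$, $a=S_2$ and $b=S$. As $P(\cdot,S+is')$ is bounded in $L^2(0,\infty)$ for $|s'|\le S_1$, we obtain the analogue for $B$ of the estimate of \cite{EZ}:
\begin{equation}\label{EZ}
\|w(\tau)\|\le Ce^{S^2/(4\tau)}\|w\|_{L^2((0,\infty)\times\omega)},\qquad0<\tau\le T.
\end{equation}

\subsection{Unique continuation}

Fix $S$ with $S_*<S<2\sqrt\gamma$, and put $\kappa=\gamma-S^2/4>0$.

\begin{proposition}\label{UC}
Let $(\rho,\psi)$ solve \eqref{adj} on $[0,T)$. If $\rho=0$ in $(0,T)\times\omega$ and $\|\rho(T-\tau)\|\le Ce^{S^2/(4\tau)}$, then $\rho=0$.
\end{proposition}

\begin{proof}
\textbf{Step 1. Continuation of the transform in $\omega$.} Suppose that
\begin{equation}\label{beta}
\|\rho(T-\tau)\|\le Ce^{\beta/\tau}\quad\mbox{for some }\beta\in[0,S^2/4],
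\end{equation}
and set $\alpha=\gamma-\beta>0$. By \eqref{G}, $\|G_j(\tau)\|\le Ce^{-\alpha/\tau}$. Hence $r$ is continuous on $[0,T]$, and $u_1(\tau)=\int_0^\tau e^{-(\tau-\sigma)B}G_1(\sigma)\,d\sigma$ satisfies $\|u_1(\tau)\|\le Ce^{-\alpha/\tau}$. The function $w=u-u_1$, continued beyond $T$ by the semigroup, is a free solution. By \eqref{u}, $w=-u_1-Xr$ in $(0,T)\times\omega$. For large real $\zeta$, it follows that
\begin{equation}\label{split}
\chi_\omega W(\zeta)=\chi_\omega\big(Z(\zeta)-XR(\zeta)\big),
\end{equation}
where
\[
Z(\zeta)=\int_T^\infty P(\tau,\zeta)w(\tau)\,d\tau-\int_0^TP(\tau,\zeta)u_1(\tau)\,d\tau,\qquad R(\zeta)=\int_0^TP(\tau,\zeta)r(\tau)\,d\tau.
\]
The function $Z$ is odd and holomorphic in $\{b+is:s^2<4\alpha+b^2\}$.

To continue $R$, let $\mathcal C(\ell)\phi$ be the value at time $\ell$ of the solution of $V''+B^*V=0$ with data $(\phi,0)$. The operators $\mathcal C(\ell)$ are even in $\ell$, commute with $e^{-\sigma B^*}$, and have norm at most $Ce^{c|\ell|}$. For $\zeta,\ell>0$,
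\[
\int_0^\sigma P(\tau,\zeta)g(\sigma-\tau,\ell)\,d\tau=g(\sigma,\zeta+\ell),
\]
because both sides have Laplace transform $e^{-(\zeta+\ell)\sqrt q}/(2\sqrt q)$. Together with \eqref{Kan}, this gives
\[
\int_0^\sigma P(\tau,\zeta)e^{-(\sigma-\tau)B^*}d\tau=\Phi(\sigma,\zeta):=2\int_0^\infty g(\sigma,\zeta+\ell)\,\mathcal C(\ell)\,d\ell.
\]
By \eqref{r} and Fubini's theorem,
\begin{equation}\label{R}
R(\zeta)=\Phi(T,\zeta)\Pi\rho(0)+\int_0^T\Phi(\sigma,\zeta)G_2(\sigma)\,d\sigma.
\end{equation}
The function $\Phi(\sigma,\cdot)$ is entire. We have $|g(\sigma,b+is+\ell)|=e^{s^2/(4\sigma)}g(\sigma,b+\ell)$, and $g(\sigma,b+\ell)\le e^{-b^2/(4\sigma)}g(\sigma,\ell)$ when $b,\ell\ge0$. Therefore, with $b_+=\max(b,0)$,
\[
\|\Phi(\sigma,b+is)\|\le Ce^{c|b|}e^{(s^2-b_+^2)/(4\sigma)},\qquad0<\sigma\le T.
\]
So \eqref{split} and \eqref{R} extend $\chi_\omega W$ holomorphically to
\[
\mathcal D_\alpha=\{b+is:\ s^2<4\alpha+b_+^2\}.
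\]

\textbf{Step 2. Reduction of the growth.} Note that $S^2-4\alpha=4(\beta-\kappa)$. If $\beta\ge\kappa$, then $\mathcal D_\alpha$ contains the half-strip $\{b>2\sqrt{\beta-\kappa},\ |s|<S\}$. Estimate \eqref{growth} with $b^2=4\beta-2\kappa$ gives $\|w(\tau)\|\le Ce^{(\beta-\kappa/2)/\tau}$. Since $u_1$ and $r$ are bounded, \eqref{beta} holds with $\beta-\kappa/2$ in place of $\beta$. Starting from $\beta=S^2/4$, we reach $\beta<\kappa$ after finitely many steps.

\textbf{Step 3. The backward component vanishes at $\tau=0$.} Now $4\alpha>S^2$, so $\mathcal D_\alpha$ contains the whole strip $|s|\le S$. On this strip, the bounds of Step 1 give $\|\chi_\omega W(b+is)\|\le Ce^{c|b|}$. By Lemma \ref{prop} with $a=-\infty$, $W$ is entire and $\|W(\zeta)\|\le Ce^{c|\zeta|}$. Formula \eqref{inv} with $b=0$ shows that $w(\tau)\to W(0)$ as $\tau\to0$. Thus $u$, $\rho$ and $\psi$ are continuous on $[0,T]$, and $u(0)=W(0)$.

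For real $b$, \eqref{Kan} gives
\[
\Phi(\sigma,b)+\Phi(\sigma,-b)=2\int_\R g(\sigma,\ell-b)\,\mathcal C(\ell)\,d\ell=2\,\mathcal C(b)e^{-\sigma B^*}.
\]
Hence $R(b)+R(-b)=2\,\mathcal C(b)r(0)$, by \eqref{R} and \eqref{r}. Let $W_e$ be the even part of $W$. Since $Z$ is odd, \eqref{split} implies
\[
\chi_\omega\big(W_e(b)+X\mathcal C(b)r(0)\big)=0,\qquad b\in\R.
\]
We have $W_e''=BW_e$, $W_e(0)=u(0)$ and $W_e'(0)=0$. Take the Laplace transform at a large real $q$ such that $\lambda=q^2$ is not an eigenvalue of $B$. This gives
\begin{equation}\label{res}
\chi_\omega(\lambda-B)^{-1}u(0)=-\chi_\omega X(\lambda+B^*)^{-1}r(0).
\end{equation}
Both sides are meromorphic in $\mathbb C$, so they coincide. The left-hand side is holomorphic and $O((1+|\lambda|)^{-1})$ for $\Re\lambda\le0$, and the right-hand side is so for $\Re\lambda\ge0$. By Liouville's theorem, both vanish. Consequently $\chi_\omega e^{-\tau B}u(0)=0$ for all $\tau>0$, and \eqref{EZ} gives $u(0)=0$.

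\textbf{Step 4. Conclusion.} For $t\ge0$, let $(\hat\rho,\hat\psi)(t)=\mathcal T^{-1}(0,e^{-tB^*}r(0))$. This is an exponentially decaying solution of $Y_t=HY$, and by Step 3 it starts from $(\rho(T),\psi(T))$. Identity \eqref{sign} holds for both pairs. Therefore
\[
0\ge\langle\rho(T),\psi(T)\rangle=\int_0^\infty\big(\|D\hat\psi\|^2+\langle E\hat\rho,\hat\rho\rangle\big)\,dt,
\]
so $D\hat\psi=0$ and $E\hat\rho=0$. By detectability, there is a bounded operator $\Lambda$ such that $e^{-t(A_0+\Lambda E)}$ is exponentially stable. As $\hat\rho_t=(A_0+\Lambda E)\hat\rho$, we have $\rho(T)=e^{-t(A_0+\Lambda E)}\hat\rho(t)$ for all $t>0$. Letting $t\to\infty$ gives $\rho(T)=0$, and Lemma \ref{energy} gives $\rho=0$.
\end{proof}

\subsection{Observability and null controllability}

\begin{proof}[Proof of Theorem \ref{thB}(b)]
For a solution of \eqref{adj} on $[0,T]$, put
\[
\mathcal E(\rho)=\sup_{0<\tau\le T}e^{-S^2/(4\tau)}\|\rho(T-\tau)\|,\qquad\mathcal R(\rho)=\|\rho(0)\|+\int_0^Te^{-\gamma/\tau}\|\rho(T-\tau)\|\,d\tau.
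\]
By Lemma \ref{HUM}, it suffices to prove that $\mathcal E(\rho)\le C\obs$.

\textbf{Step 1.} Let $w(\tau)=e^{-\tau B}u(0)$. By \eqref{u}--\eqref{G}, $\|\rho(T-\tau)-w(\tau)\|\le C\mathcal R(\rho)$ on $[0,T]$. In particular $\|w(T)\|\le C\mathcal R(\rho)$. Since $w$ decays exponentially after $T$,
\[
\|w\|_{L^2((0,\infty)\times\omega)}\le\obs+C\mathcal R(\rho).
\]
So \eqref{EZ} gives $\mathcal E(\rho)\le C(\obs+\mathcal R(\rho))$. By Lemma \ref{energy}, $\mathcal R(\rho)\le\delta\mathcal E(\rho)+C\|\rho(T-\delta)\|$ for every $\delta\in(0,T)$. Fixing $\delta$ small, we obtain
\begin{equation}\label{comp}
\mathcal E(\rho)\le C\big(\obs+\|\rho(T-\delta)\|\big).
\end{equation}

\textbf{Step 2.} Suppose that there are solutions with $\mathcal E(\rho_n)=1$ and $\rho_n\to0$ in $L^2((0,T)\times\omega)$. By Lemma \ref{energy}, $(\rho_n,\psi_n)$ is bounded in $C([0,t_1];L^2(\Omega)^2)$ for each $t_1<T$. By parabolic smoothing and $\psi_n(0)=0$, it is also bounded in $C([0,t_1];H^1_0(\Omega)^2)\cap H^1(0,t_1;L^2(\Omega)^2)$ for each $t_1<T$. A subsequence therefore converges in $L^2(\Omega)^2$, locally uniformly on $[0,T)$. The limit satisfies the hypotheses of Proposition \ref{UC}, so it is zero. Thus $\rho_n(T-\delta)\to0$ along this subsequence, which contradicts \eqref{comp}.
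\end{proof}

\section{Lack of controllability for slowly decaying kernels}\label{sC}

No geometric assumption is made in this section. Fix $b$ with $2\sqrt\gamma<b<L$. Choose $\varepsilon>0$ and $\kappa\in(0,1)$ such that $b<\kappa(L-2\varepsilon)$, and let $\omega_1=\{d<\varepsilon\}$. We use the operators $\Pi$, $B$, $X$, $H$ of Section \ref{dec} with $K_0=0$.

\subsection{A singular solution of the local adjoint system}

\begin{proposition}\label{sing}
There is a real pair $(\rho_*,\psi_*)\in C^\infty((-\infty,T);(\dom A)^2)$ solving
\begin{equation}\label{loc}
-\partial_t\rho_*+A\rho_*=D\psi_*,\qquad\partial_t\psi_*+A\psi_*=-E\rho_*,
\end{equation}
such that:
\begin{itemize}
\item[(i)] $\|\rho_*(t)\|+\|\psi_*(t)\|\le C\|\rho_*(t')\|$ for $t\le t'<T$;
\item[(ii)] $\rho_*(t)$ and $\psi_*(t)$ are bounded in $H^1(\omega_1)$, uniformly in $t<T$;
\item[(iii)] $(T-t)\log\|\rho_*(t)\|\to b^2/4$ as $t\to T$.
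\end{itemize}
\end{proposition}

\begin{proof}
The spectrum of $B$ lies in a set $\{\Re\lambda\ge c,\ |\Im\lambda|\le C\}$. Take $\nu\in(0,1-\kappa)$ so small that $b(1+\nu)<\kappa(L-2\varepsilon)$ and that this spectrum lies to the right of
\[
\Gamma=\{(\nu\pm2i)k^2:k\ge0\},
\]
which we orient downwards. Let $F_\tau(\lambda)=e^{b\sqrt\lambda-\tau\lambda}$, and let $U$ be a ball with closure in $\{x\in\Omega:d(x)>L-\varepsilon\}$. For a real $\phi\in L^2(U)$ and $\tau>0$, define
\begin{equation}\label{def}
(\rho_*,\psi_*)(T-\tau)=\frac1{2\pi i}\int_\Gamma F_\tau(\lambda)(\lambda-H)^{-1}(\phi,0)\,d\lambda.
\end{equation}
The function $(\lambda+B^*)^{-1}$ is holomorphic to the right of $\Gamma$. So \eqref{diag} gives
\[
\rho_*(T-\tau)=F_\tau(B)(I-X\Pi)\phi,\qquad\psi_*=-\Pi\rho_*,
\]
where $F_\tau(B)$ is the Dunford integral over $\Gamma$. Since $F_{\tau+\sigma}(B)=e^{-\sigma B}F_\tau(B)$, we have \eqref{loc} and (i).

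\textbf{Step 1. Proof of (ii).} We use a Combes--Thomas estimate \cite{CT}. Let $\lambda=(\nu\pm2i)k^2$, and suppose that $(A-\lambda)V=F$ or $(A+\lambda)V=F$. Put $V_1=e^{-\kappa kd}V$ and $F_1=e^{-\kappa kd}F$. Multiply the equation by $e^{-2\kappa kd}\overline V$, integrate, and add the real part to the modulus of the imaginary part. As $|\nabla d|\le1$, we get
\[
\|\nabla V_1\|^2+(2-\kappa^2-\nu)k^2\|V_1\|^2-2\kappa k\|\nabla V_1\|\|V_1\|\le2\|F_1\|\|V_1\|.
\]
The left-hand side is at least $(1-\kappa)(\|\nabla V_1\|^2+k^2\|V_1\|^2)$. Thus $k^2\|V_1\|+k\|\nabla V_1\|\le C\|F_1\|$.

Apply this to both components of $(\lambda-H)^{-1}(\phi,0)$. The operators $D$ and $E$ commute with the weight, so the coupling terms are absorbed for large $k$. It follows that
\[
\|(\lambda-H)^{-1}(\phi,0)\|_{H^1(\omega_1)^2}\le Ce^{-\kappa k(L-2\varepsilon)}\|\phi\|.
\]
This also holds for bounded $k$, because $\Gamma$ lies in the resolvent set of $H$. Since $|F_\tau(\lambda)|\le e^{b(1+\nu)k}$ on $\Gamma$, (ii) follows from \eqref{def}.

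\textbf{Step 2. The size of $F_\tau(B)$.} Now let $k=b/(2\tau)$ and
\[
f_\tau(\lambda)=e^{-b^2/(4\tau)}F_\tau(\lambda)=e^{-\tau(\sqrt\lambda-k)^2}.
\]
In the Dunford integral for $f_\tau(B)-f_\tau(A)$, replace the part of $\Gamma$ where $|\Im\sqrt\lambda|\ge c_0$ by arcs of the parabola $\lambda=(\xi\pm ic_0)^2$, $\xi \ge c_0$, with $c_0$ large and fixed. No spectrum is crossed. On these arcs both resolvents are $O(\xi^{-1})$, so their difference is $O(\xi^{-2})$. On the remaining compact part, $f_\tau\to0$ uniformly. Hence, as $\tau\to0$,
\[
\|f_\tau(B)-f_\tau(A)\|\le o(1)+C\int_{c_0}^\infty e^{-\tau(\xi-k)^2}\frac{d\xi}\xi\le o(1)+Ce^{-\tau k^2/4}\log k+\frac C{k\sqrt\tau}\longrightarrow0.
\]
Since $\|f_\tau(A)\|\le1$, we obtain $\|\rho_*(T-\tau)\|\le Ce^{b^2/(4\tau)}$ for small $\tau$.

Next, let $\phi_k=e^{ikx_1}\varphi$, where $\varphi\in C_c^\infty(U)$ and $\|\varphi\|=1$. Then $\|(A-k^2)\phi_k\|\le Ck$, so $\|(\sqrt A-k)\phi_k\|\le C$. As $|f_\tau(\lambda)-1|\le\sqrt\tau\,|\sqrt\lambda-k|$ for $\lambda>0$, we get $f_\tau(A)\phi_k-\phi_k\to0$. Also $X\Pi\phi_k\to0$, because $X$ is compact and $\phi_k\rightharpoonup0$. Therefore the real operators
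\[
\mathcal S_n=F_{1/n^2}(B)(I-X\Pi):L^2(U)\to L^2(\Omega)
\]
satisfy $\|\mathcal S_n\|\ge\frac12e^{b^2n^2/4}$ for large $n$.

\textbf{Step 3. Choice of $\phi$.} We follow Sokal's proof of the uniform boundedness principle \cite{Sokal}. We have $\max_\pm\|\mathcal S_n(\phi\pm\phi')\|\ge\|\mathcal S_n\phi'\|$ for all $\phi,\phi'$. So, starting from $\phi^0=0$, we can choose real $\phi^n\in L^2(U)$ with
\[
\|\phi^n-\phi^{n-1}\|\le3^{-n},\qquad\|\mathcal S_n\phi^n\|\ge\tfrac23\,3^{-n}\|\mathcal S_n\|.
\]
The limit $\phi$ satisfies $\|\phi-\phi^n\|\le\frac123^{-n}$, hence $\|\mathcal S_n\phi\|\ge\frac163^{-n}\|\mathcal S_n\|$. By (i), $\|\rho_*(T-\tau)\|\ge c\,3^{-n}e^{b^2n^2/4}$ when $(n+1)^{-2}\le\tau\le n^{-2}$ and $n$ is large. With the upper bound of Step 2, this proves (iii).
\end{proof}

\subsection{Construction of the kernel}

As in G\'erard's example in \cite{BH}, we choose a kernel of rank one so that a prescribed function vanishing in $\omega$ solves the first adjoint equation. Here the same kernel also acts on $\psi$, which leads to a nonlinear equation.

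\begin{proof}[Proof of Theorem \ref{thC}]
\textbf{Step 1. The function $\rho$.} Let $\chi\in C^\infty(\overline\Omega)$ vanish on $\omega$ and equal $1$ near $\{d\ge\varepsilon/2\}$. By (ii) and (iii), there is $t_0\in(0,T)$ such that $\|\chi\rho_*\|\ge\frac12\|\rho_*\|\ge1$ on $[t_0,T)$. Put $\rho_1(t)=\chi\rho_*(\max(t,t_0))$. On $(t_0,T)$, the function
\[
q_0:=\partial_t\rho_1-A\rho_1+D\psi_*=(1-\chi)D\psi_*+2\nabla\chi\cdot\nabla\rho_*+\rho_*\Delta\chi
\]
is bounded in $L^2(\Omega)$, by (ii). Together with (i), this gives $C_1$ such that $\|\partial_t\rho_1-A\rho_1\|\le C_1\|\rho_1\|$ a.e.\ on $(0,T)$.

Let $C_2=4C_1+2+2/\mu$, choose $t_1\in(t_0,T)$ with $T-t_1\le1/(4C_2)$, and set
\[
\rho(t)=e^{-2C_2(t_1-t)_+}\rho_1(t).
\]
Then $\rho(t)$ is nonzero and vanishes in $\omega$. Moreover $\rho_t-A\rho=\ell\rho+F$, where $\|F\|\le C_1\|\rho\|$ and $\ell=2C_2\chi_{(0,t_1)}$.

\textbf{Step 2. The function $\psi$ and the kernel.} Consider the problem
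\begin{equation}\label{nl}
\psi_t+A\psi+\frac{\langle q,\psi\rangle}{\|\rho\|^2}\rho=-E\rho,\qquad q:=\rho_t-A\rho+D\psi,\qquad\psi(0)=0.
\end{equation}
The nonlinearity is Lipschitz on bounded subsets of $L^2(\Omega)$, uniformly on compact subsets of $[0,T)$. So there is a maximal solution. Discarding the nonpositive term $-\ell\langle\rho,\psi\rangle^2/\|\rho\|^2$, we have
\[
\frac12\frac d{dt}\|\psi\|^2\le C_1\|\psi\|^2+\frac{\|\psi\|^3}{\|\rho\|}+\frac1\mu\|\rho\|\|\psi\|,\qquad\frac12\frac d{dt}\|\rho\|^2\ge(\ell-C_1)\|\rho\|^2.
\]
Thus $m=\|\psi\|^2/\|\rho\|^2$ satisfies $m'\le C_2-2\ell m$ as long as $m\le1$. Since $m(0)=0$, we get $m\le1/4$ up to time $t_1$, and $m\le1/2$ afterwards. Hence $\psi$ exists on $[0,T)$ and $\|\psi\|\le\|\rho\|$. Define
\[
K(t,x,\theta)=\frac{\rho(t,x)\,q(t,\theta)}{\|\rho(t)\|^2}.
\]
Then $K^*\rho=q$, and by \eqref{nl} the pair $(\rho,\psi)$ solves \eqref{adj} on $[0,T)$.

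\textbf{Step 3. Decay of the kernel.} On $[t_1,T)$, let $\psi_1=\psi-\psi_*$. Then $q=q_0+D\psi_1$ and
\begin{equation}\label{psi1}
\partial_t\psi_1+A\psi_1=E(1-\chi)\rho_*-\frac{\langle q,\psi\rangle}{\|\rho\|^2}\rho.
\end{equation}
The norm of the right-hand side is at most $C+\|\psi_1\|$. By Gronwall's lemma, $\psi_1$ and $q$ are bounded in $L^2(\Omega)$. As $|K(t)|_2=\|q\|/\|\rho\|$, we conclude that
\begin{equation}\label{bdd}
\|\rho-\rho_*\|+\|\psi-\psi_*\|+|K(t)|_2\,\|\rho_*\|\le C\quad\mbox{on }[t_1,T).
\end{equation}

For the pointwise bound, write $\tau=T-t$. Apply the local parabolic $L^p$ estimates, up to the boundary, finitely many times to \eqref{loc} on nested cylinders inside $(t-\tau^2,t+\tau^2)\times\Omega$. Each application costs a power of $\tau$. So (i)--(iii) give, as $\tau\to0$,
\[
\|\rho_*(t)\|_{L^\infty(\Omega)}\le e^{(b^2/4+o(1))/\tau},\qquad\|(\rho_*,\psi_*)(t)\|_{W^{1,\infty}(\{d<\varepsilon/2\})}\le e^{o(1)/\tau}.
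\]
The time derivative of $(\rho_*,\psi_*)$ also solves \eqref{loc}. Hence $\rho_*$, $\psi_*$, $\nabla\rho_*$, $\partial_t\rho_*$ and $A\rho_*$ are bounded on compact time intervals. By the maximum principle in \eqref{nl}, $\psi$, and therefore $K$, is bounded on $[0,t']$ for each $t'<T$.

Near $T$, the quantities $\|\rho\|_{L^\infty}/\|\rho\|$ and $\|q_0\|_{L^\infty}$, and the $L^\infty$ norm of the right-hand side of \eqref{psi1}, are at most $e^{o(1)/\tau}$. By the maximum principle, so are $\|\psi_1\|_{L^\infty}$ and $\|q\|_{L^\infty}$. Consequently $|K|\le e^{-(b^2/4-o(1))/\tau}$. As $b^2/4>\gamma$, we have $|K|\le Me^{-\gamma/(T-t)}$ on $Q\times\Omega$.

\textbf{Step 4. The obstruction.} Let $\rho^0=\rho(0)$. Suppose that $(z,p)$ solves \eqref{opt} with $z_d=0$ and $z(T)=0$. We must show that $\langle z^0,\rho^0\rangle=0$. Since $\rho$ vanishes in $\omega$, \eqref{dual} and \eqref{bdd} give, as $t\to T$,
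\begin{equation}\label{last}
\langle z^0,\rho^0\rangle=\langle z(t),\rho(t)\rangle-\langle p(t),\psi(t)\rangle=\langle z(t),\rho_*(t)\rangle-\langle p(t),\psi_*(t)\rangle+o(1).
\end{equation}
For $\delta>0$, the pair $(\rho^\delta,\psi^\delta)=(\rho_*,\psi_*)(\cdot-\delta)$ solves \eqref{loc} up to time $T$, and
\[
\frac d{dt}\big(\langle z,\rho^\delta\rangle-\langle p,\psi^\delta\rangle\big)=\langle f\chi_\omega,\rho^\delta\rangle-\langle Kz,\rho^\delta\rangle-\langle K^*p,\psi^\delta\rangle.
\]
By (i), (ii) and \eqref{bdd}, the right-hand side is bounded on $(t_1,T)$ by $C(\|f\|_{L^2(\omega)}+\|z\|+\|p\|)$, uniformly in $\delta$. Integrate over $(t,T)$, use $z(T)=p(T)=0$, and let $\delta\to0$. This yields
\[
|\langle z(t),\rho_*(t)\rangle-\langle p(t),\psi_*(t)\rangle|\le C\int_t^T\big(\|f\|_{L^2(\omega)}+\|z\|+\|p\|\big)\,dt'.
\]
Letting $t\to T$ in \eqref{last}, we obtain $\langle z^0,\rho^0\rangle=0$.
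\end{proof}

\end{document}
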